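# Efficient screening of a random Hex board: beating the exploration exponent 7/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** To learn who has won a randomly colored game of Hex, one need not inspect the whole board. Following the interfaces between black and white reads about $n^{7/4}$ sites of an $n\times n$ board, and every method must read at least $n^{3/2-o(1)}$. Simulations have long suggested that the exponent $7/4$ can be lowered. We prove that it can: there is an $\varepsilon>0$ and a policy that never errs and reads $O(n^{7/4-\varepsilon})$ sites on average. The policy treats parts of the board as candidates and screens them with many weak tests, allocated adaptively. We then spread the queries evenly, obtaining a policy whose revealment is polynomially smaller than $n^{-1/4}$.

## 1 Introduction

Consider a referee facing an $n\times n$ Hex board whose sites have been colored black or white by fair coins and then covered. She must announce whether a black path joins the left side to the right, and she pays for every site she uncovers. How many does she need? Equivalently, what is the average-case query complexity of a crossing in critical percolation?

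The classical policy follows the interfaces between the colors and reads $n^{7/4+o(1)}$ sites. Peres, Schramm, Sheffield and Wilson [13] recorded this as the best provable bound. They gave a lower bound of $n^{3/2+o(1)}$ and reported simulations in which another policy appears to have an exponent between $1.5$ and $1.6$. To our knowledge, it has remained open whether any policy has an exponent below $7/4$.

In this paper we show that one does. We describe our policy by analogy with the screening model of Cohen, Lipton and Mansour [1]. Their employer reduces costly false positives by administering many weak tests, and keeps the process affordable by testing further only when the results so far justify it. Our candidates are small squares of the board, called tiles. Hiring a tile means paying to look inside it, and a false positive is a hired tile that could have been shown to be irrelevant.

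Each length scale supplies one weak test. An interface sometimes walks around the outside of a fjord and then enters it through a neck that is $K$ times smaller. Inspecting the neck can prove that the inside of the fjord does not matter. This test rejects a fraction of order at least $K^{-35/12}$ of the tiles along the interface.

Inspecting a neck whenever we visit it would add a fraction of order $K^{-2}$ to the cost, which is too much. We therefore inspect a neck only after it passes a free preliminary test, namely that the interface has left it and returned. The added cost falls to $K^{-3}$. Since $35/12<3$, a suitable number of tests rejects almost every tile at almost no cost. A resampling argument then converts this saving into a smaller exponent (Theorem 7).

Finally, we consider how the queries are shared among the sites, and show that no site need be read with probability above $O(n^{-1/4-\varepsilon'})$ (Theorem 8).

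### 1.1 Related work

Schramm and Steif [14] connected query algorithms with noise sensitivity. They determined crossings while reading each site with probability at most $n^{-1/4+o(1)}$. The lower bound in [13] rests on an inequality of O'Donnell and Servedio [12]. Garban, Pete and Schramm [5] later found the sharp noise sensitivity of percolation by a method that does not yield an algorithm. See [7] for a survey, and [8] for a fractional query model proposed as a route to smaller revealment.

The closest work in spirit is that of Damron, Hanson and Sosoe [2, 3]. Using detours at many scales, they proved that the shortest crossing is polynomially shorter than the lowest crossing. Their detours are chosen with the whole configuration in view. Our shortcuts must be discovered, and the difficulty is to make the search cost less than it saves.

The use of submultiplicativity to turn a saving at one size into a better exponent is familiar from recursive majority [9]. Our gluing arguments use Kesten's arm separation [10, 11] and exploration up to monochromatic faces, as in [6, 14]. From [1] we take the language of screening and the general idea of early rejection, and none of its formulas.

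## 2 The Percolation Model

The sites are the points of $\mathbb Z^2$, and two sites are adjacent if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. This is a linear image of the triangular lattice. Sites are black or white independently with probability $1/2$.

Distances are in the sup norm. The board is $\Lambda_n=\{0,\dots,n-1\}^2$. A *box* is a square of sites, and $\partial$ denotes its boundary cycle. We write $B(x,a)$ for the box of radius $a$ about $x$, and $A(x;a,b)$ for the closed annulus between $\partial B(x,a)$ and $\partial B(x,b)$. The letter $C$ denotes absolute constants.

The *pattern* of a box records the colors of its boundary sites and which of them are joined by black paths in the box. The pattern of $\Lambda_n$ determines the winner. A *policy* reads sites adaptively, may be randomized, and must always answer correctly. We have two objectives:

1. **Minimize the cost**, the expected number of sites read. Let $T(n)$ be the least cost of finding the pattern of $\Lambda_n$.
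2. **Minimize the revealment**, the largest probability with which any one site is read.

**Interfaces.** Every triangle has zero or two bichromatic edges. Joining their midpoints gives disjoint simple curves, called *interfaces*, which we orient with black on the left. The endpoints of these edges *flank* the interface. An interface cannot cross a monochromatic path. We use two elementary planar facts.

**(F1)** Cut a box along all pieces of interface that run from its boundary to its boundary. In each resulting region, the sites that lie on the boundary cycle or flank a piece form a connected monochromatic set, the *rim* of the region. The same holds for an annulus crossed by an interface, if we choose one boundary cycle and cut along all pieces with an end on that cycle. Both statements follow by walking along the border of the region. In the annulus, that border contains at most one arc of the other cycle.

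**(F2)** The interface crossings of an annulus are even in number and run alternately inward and outward. If there are $j\ge2$ of them, the annulus has exactly $j$ monochromatic clusters meeting both boundary cycles. These *crossing clusters* alternate in color. One lies between each two consecutive crossings and contains the sites flanking them on that side.

**Known estimates.** An *arm* is a monochromatic path across an annulus. Let $\pi_j(a,b)$ be the probability of $j$ arms of alternating colors across $A(x;a,b)$. An arm event is taken to be certain when $b\le a$.

**(P1) Arm probabilities.** For $j\in\{2,4,6,8\}$ and $a\le b$,
$$\pi_j(a,b)\asymp (a/b)^{(j^2-1)/12},$$
where the lower bound requires $a$ to exceed an absolute constant. The four exponents are $1/4$, $5/4$, $35/12$ and $63/12$. A single arm in a half-plane has probability at most $C(a/b)^{1/3}$. The exponents are due to Smirnov and Werner [15]. The bounds up to constants follow from [4] and quasi-multiplicativity [11].

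**(P2) Separation of endpoints.** The probability that two interface crossings of $A(x;a,2a)$ have endpoints on the same boundary cycle within distance $\theta a$ is at most $\eta(\theta)$. Here $\eta$ does not depend on $a$, and $\eta(\theta)\to0$ as $\theta\to0$. This is the standard consequence of the half-plane three-arm exponent $2$ along the sides and the one-arm bound at the corners; see [11] and the appendix of [14].

**(P3) Extension of arms** [10, 11]. Let $b\ge4a$, and mark six separated intervals, alternately black and white, on each boundary cycle of $A(x;a,b)$. Attach to them systems of polygonal tubes of the same colors, lying inside $B(x,a)$ or outside $B(x,b)$. Tubes of different colors must be disjoint, and all widths must exceed an absolute constant. Then, with probability at least $c\,\pi_6(a,b)$:

- six alternating arms land in the marked intervals;
- each tube is traversed by a path of its color;
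- these paths are joined where their tubes meet, and are joined to the arms near the marked intervals.

The constant $c>0$ depends only on bounds for the lengths, widths and separations of the tubes and intervals, measured in units of $a$ inside and $b$ outside. This is arm separation combined with the Russo–Seymour–Welsh and generalized FKG inequalities.

## 3 Analysis of the Expected Cost

We begin with the classical policy and then add screening to it. All proofs appear in the appendix.

### 3.1 The Simple Policy (Following Every Interface)

The *simple policy* reads the boundary of a box. It then follows each entering interface, one triangle at a time, until the interface leaves. By (F1), this determines the pattern. Moreover, if two sites read by this policy are joined by a monochromatic path in the box, then they are joined by one consisting of read sites.

Each site read has two arms from its neighborhood to the boundary. In an $m\times m$ array,
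$$\sum_{z}\bigl(1+\operatorname{dist}(z,\text{boundary})\bigr)^{-1/4}\le Cm^{7/4},\tag{1}$$
so (P1) gives $T(n)\le Cn^{7/4}$.

Now partition the board into boxes, called *tiles*. A policy *hires* a tile if it reads at least one of its sites. The next lemma shows that we need only count hires, however many sites are read in each hired tile.

**Lemma 1.** *Let $\mathcal A$ be a policy for some function of the pattern of the board. For each tile $z$, let $\mathcal A_z$ be a policy for the pattern of $z$. Then there is a policy for the same function as $\mathcal A$ that reads each site $y\in z$ with probability*
$$\Pr[\mathcal A\text{ hires }z]\cdot\Pr[\mathcal A_z\text{ reads }y].$$
*In particular, if $\mathcal A$ finds the pattern of $\Lambda_{ML}$ and the tiles have side $L$, then*
$$T(ML)\le T(L)\cdot\mathbb E[\text{number of tiles hired by }\mathcal A].$$

The simple policy hires $O(M^{7/4})$ tiles. Our aim is to bring this down to $\frac12M^{7/4}$ for one fixed $M$, uniformly in $L$.

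### 3.2 The Dynamic Policy (Adaptively Retested Necks)

Let $D,K\ge8$ and $N\ge1$ be integers. Let $L\ge L_0$, where $L_0$ is an absolute constant large enough for (P1) and (P3). Set $r_0=L$, and for $1\le k\le N$ set
$$w_k=100r_{k-1},\qquad v_k=Dw_k,\qquad u_k=Kv_k,\qquad r_k=20u_k .$$
The board is $\Lambda=\Lambda_{ML}$, where $M$ is a multiple of $r_N/L=(2000DK)^N$.

Partition $\Lambda$ into *cells of level $k$*, of side $r_k$. These partitions are nested, and the tiles of side $L$ form level $0$. We omit the subscript $k$ when the level is clear.

For a cell $Q$ of level $k\ge1$, let $q$ be its lower left corner plus $(10u,10u)$, and let $o=q-(0,6u)$. The cell has three distinguished parts:

- the *chamber* $S_Q=B(q,u)$, which we hope to avoid;
- the *neck* $B_Q=B(o,v)$, which we may inspect;
- the *core* $B(o,w)$, which is used only in the analysis.

A *two-arc circuit* is a simple cycle made of one black path and one white path. Its two bichromatic edges are its *junctions*. Because interfaces keep black on the left, one junction is an entrance and the other is an exit, and the circuit itself tells us which is which.

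**The Screening Policy.** Read $\partial\Lambda$. For each interface entering $\Lambda$, place a walker on its first edge. Repeat the following until the walker reaches the boundary again.

1. **Retest.** Suppose that on this trip the walker has stood in $B_Q$, then outside $B(o,u)$, and now stands in $B_Q$ again. Run the simple policy on $B_Q$, unless this has already been done. We say that $Q$ is *retested*.
2. **Reject.** Suppose that $Q$ is retested and not yet rejected, and that the read sites contain a two-arc circuit in $Q\setminus S_Q$ that surrounds $S_Q$ and has both junctions in $B_Q$. Record one such circuit $\Gamma_Q$ and *reject* $Q$.
3. **Move.** Let $y$ be the third vertex of the triangle ahead. If $y\in S_Q$ for some rejected $Q$, choose one such $Q$ and *jump* to the exit of $\Gamma_Q$. Otherwise read $y$ and *step* to the next edge of the interface.

**Lemma 2.** *Every move takes the walker forward along its interface, and the screening policy finds the pattern of $\Lambda$. The black ends of the edges before and after a move are joined by a black path of read sites. This path and the piece of interface covered by the move lie in one triangle for a step, and in the square $Q$ for a jump using $\Gamma_Q$.*

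We next describe an event that forces a rejection. A cell $Q$ has a *hook* if the following hold for some labeling.

**(H1)** There are exactly six interface crossings of $A(o;w,v)$. The crossing clusters are $X_1,\dots,X_6$ in counterclockwise order, with $X_1$ black. The crossing between $X_j$ and $X_{j+1}$ is $I_j$, with indices modulo $6$. Thus $I_1,I_3,I_5$ run inward and $I_2,I_4,I_6$ run outward.

**(H2)** Within the neck, a black path joins $X_1$ to $X_3$, and a white path joins $X_4$ to $X_6$.

**(H3)** The set $Q\setminus B(q,2u)$ contains a simple black path, the *wall*, and a simple white path, the *arch*. Each meets the core exactly at its two ends. They cut the complement of the core into three regions:

- the *fjord*, enclosed by the wall, which contains $B(q,2u)$, $I_3$ and $I_4$;
- the *corridor*, between the wall and the arch, which contains $I_2$ and $I_5$;
- the unbounded region, which contains $I_6$ and $I_1$.

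One can picture $X_1,\dots,X_6$ as pointing south, east, northeast, north, northwest and west. The wall leaves to the northeast, circles the chamber, and returns from the northwest. The arch runs around it from east to west. The event depends only on sites in $Q\setminus B(q,2u)$.

**Lemma 3 (A hook protects the chamber).** *Suppose that $Q$ has a hook and does not meet the neck of any higher-level cell that is ever retested. Then no step of the walker reads a site of $S_Q$.*

Call a tile *charged* if it contains a site read during a retest. Also call it charged if it contains a site read by a step and meets $B(o,2v)$ for some retested cell.

**Lemma 4 (Cost of the tests).** *The expected number of charged tiles is at most $CNK^{-3}M^{7/4}$.*

For a tile $z$, fix a site $x\in z$ and put $d=\operatorname{dist}(x,\partial\Lambda)$. Let $Q_k$ be the level-$k$ cell containing $z$, with center $q_k$. The levels at which $z$ lies well inside the chamber are
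$$J(z)=\{1\le k\le N:\ Q_{k-1}\subset B(q_k,u_k/2)\}.$$
We say that $z$ *survives* if two arms of opposite colors cross $A(x;L,d)$ and no cell $Q_k$ with $k\in J(z)$ has a hook.

**Lemma 5 (Power of the tests).** *For every $\theta\in(0,1)$ there are $D$ and $c_\theta>0$ with the following property, for all $K$ large enough in terms of $\theta$. If $d\ge10r_N$ and $J(z)\neq\emptyset$, then*
$$\Pr[z\text{ survives}]\le C\Bigl(\frac Ld\Bigr)^{1/4}\left(\eta(\theta)+\frac{K^{35/12}}{c_\theta|J(z)|}\right).$$

The number of tests should therefore satisfy $K^{35/12}\ll N\ll K^3$.

**Theorem 6.** *There are $D,K,N,M$ such that, for every $L\ge L_0$, the screening policy hires at most $\frac12M^{7/4}$ tiles on average.*

Combining this with Lemma 1 gives our main result.

**Theorem 7 (The exponent 7/4 is not optimal).** *There is an $\varepsilon>0$ such that $T(n)=O(n^{7/4-\varepsilon})$. In particular, a deterministic decision tree finds the winner of a random $n\times n$ Hex board with $O(n^{7/4-\varepsilon})$ expected queries.*

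## 4 Revealment Considerations

The policy of Theorem 7 treats sites unequally. For instance, it always reads the boundary. We correct this by starting the exploration at a random place, as in [14], and applying Lemma 1 to a randomly shifted tiling. The result improves the bound $n^{-1/4+o(1)}$ of [14].

**Theorem 8.** *There is an $\varepsilon'>0$ and a randomized policy for the winner on $\Lambda_n$ whose revealment is $O(n^{-1/4-\varepsilon'})$.*

## 5 Discussion and Future Work

Following interfaces is suboptimal by a power of $n$, both in cost and in revealment. We have not found the optimal exponent. Our $\varepsilon$ depends on the constants in (P1)–(P3), and the value given by the proof is extremely small. We do not show that the optimal exponent exceeds $3/2$, and we do not analyze the random-turn strategy simulated in [13].

The proof depends on the exact arm exponents through the inequality
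$$\tfrac{35}{12}<\tfrac54+\tfrac74,$$
which holds with a margin of $1/12$. A more selective preliminary test might remove this dependence and extend the result to bond percolation on the square lattice.

## Appendix A: Proofs

### A.1 Proofs from Section 3

**Proof of Lemma 1.** An edge between different tiles joins boundary sites of those tiles, and every boundary site of the board is a boundary site of its tile. Hence the patterns of the tiles determine the pattern of the board.

Let $\omega$ be the input. Define $\omega'$ by resampling each tile independently, conditionally on its pattern in $\omega$. Then $\omega'$ is again a uniform coloring, and the board has the same pattern in $\omega$ and $\omega'$.

Run $\mathcal A$ on $\omega'$. When it first asks for a site of a tile $z$, run $\mathcal A_z$ on $\omega$ and use the resulting pattern to sample $\omega'$ on all of $z$. The final answer is always correct for $\omega$.

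Whether $z$ is hired is determined by the coins of $\mathcal A$ and by $\omega'$ outside $z$. It is therefore independent of the run of $\mathcal A_z$, which gives the product formula. Summing over sites, with each $\mathcal A_z$ optimal, gives the last claim. ∎

**Proof of Lemma 2.** We argue by induction, maintaining that a read black path joins the black end of the walker's edge to $\partial\Lambda$. The claims are immediate for a step.

Before a jump, the triangle ahead has a vertex in $S_Q$ and so lies inside $\Gamma_Q$. The interface must eventually return to $\partial\Lambda$, and it can leave the interior of $\Gamma_Q$ only through the exit. The jump thus moves forward along the interface and skips a piece inside $\Gamma_Q$.

The black end of the old edge is inside or on $\Gamma_Q$. Its read black path to $\partial\Lambda$ must therefore meet the black arc of $\Gamma_Q$. Follow the path to the first such meeting, and then follow the arc to the exit. This is the required path in $Q$.

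The policy consequently learns where every entering interface leaves the board. By (F1), this and the boundary colors determine the pattern. ∎

**Proof of Lemma 3.** Let $Q$ have level $k$. Suppose that the walker, on an interface with edges $e_0,e_1,\dots$, steps from $e_t$ and reads a site of $S_Q$. Then $Q$ has not yet been rejected. Let $s<t$ be the last index for which $e_s$ has an endpoint outside $Q$, or $s=0$ if there is none.

*The moves are short.* Consider a jump landing on $e_j$ with $s<j\le t$. It lands in the neck of a rejected cell $Q'$, so that neck meets $Q$. By hypothesis $Q'$ is not of higher level, and $Q'\ne Q$. Hence $Q'$ is a lower-level cell contained in $Q$. By Lemma 2, the interface from $e_s$ to $e_t$ is covered by moves of diameter at most $r_{k-1}=w/100$.

*The route is forced.* This part of the interface starts outside the neck, in the unbounded region of (H3), and ends in the fjord. It can change regions only through the core. Its first approach to the core ends with an inward crossing in the unbounded region, which must be $I_1$.

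By (H2), a black path across the neck joins the outer ends of $X_1$ and $X_3$. This path separates $I_1$ and $I_2$ from the other four crossings. The interface therefore next leaves the neck along $I_2$. It then stays in the corridor until it returns to the core, necessarily along $I_5$.

Let $\sigma$ be the piece from the start of $I_2$ to the end of $I_5$. The closed corridor is a disc disjoint from $B(q,2u)$. Within it, $\sigma$ can be deformed to the wall with its ends sliding along the core. Thus $\sigma$, closed up by any path in the neck, winds once around $q$.

*The cell is retested.* Since the moves are short, the walker stands on some edge $f_2$ of $I_2$, later outside $B(o,u)$, and later on some edge $f_5$ of $I_5$. So $Q$ is retested no later than the visit to $f_5$.

*A circuit has been read.* Let $f_3$ be any edge of $I_3$. The retest reads both ends of $f_2$, $f_3$ and $f_5$, because these edges lie on pieces of interface reaching $\partial B_Q$. We now have three paths of read sites.

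- A black path joins $f_2$ to $f_5$, by Lemma 2. It lies in $Q$ and follows $\sigma$, move by move, within distance $r_{k-1}$.
- A white path in the neck joins $f_5$ to $f_3$. Their white ends lie in $X_6$ and $X_4$, which are connected in the neck by (H2), so (F1) supplies a read path.
- A black path in the neck joins $f_3$ to $f_2$. Both black ends lie in $X_3$, so (F1) applies again.

Together with $f_5$ and $f_3$, these paths form a closed walk in $Q\setminus S_Q$. It changes color exactly twice and winds once around $q$.

Erase the loops from its black part and from its white part. Each erased loop is monochromatic, so it is not crossed by the walker's interface, which leads from $\partial\Lambda$ to $S_Q$. Each therefore has winding number zero around $q$. What remains is a two-arc circuit surrounding $S_Q$, with junctions $f_3$ and $f_5$ in the neck. Hence $Q$ was rejected before the walker reached $e_t$, a contradiction. ∎

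**Proof of Lemma 4.** Fix a cell $Q$ of level $k\ge1$. For a tile with chosen site $x$, put $t=\operatorname{dist}(x,\partial B_Q)$. Let $Y_Q$ count the tiles meeting $B(o,2v)$ for which two arms of opposite colors cross $A(x;L,\min(t,v/2))$.

A site read in the retest of $Q$ lies on $\partial B_Q$ or flanks an interface reaching it. A site read by a step flanks an interface reaching $\partial\Lambda$. So $Y_Q$ counts every tile charged on account of $Q$. It depends only on sites in $B(o,3v)$. Summing (P1) over the distance to $\partial B_Q$, as in (1), gives
$$\mathbb E Y_Q\le C(v/L)^{7/4}.$$

If $Q$ is retested, an interface from $\partial\Lambda$ crosses $A(o;v,u)$ at least three times. By (F2), four alternating arms cross $A(o;4v,u)$. Two arms of opposite colors also cross $A(q;r_k,d_Q)$, where $d_Q=\operatorname{dist}(q,\partial\Lambda)$. These two events and $Y_Q$ depend on disjoint sets of sites. Hence
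$$\mathbb E\bigl[Y_Q\mathbf 1\{Q\text{ retested}\}\bigr]\le C(v/L)^{7/4}K^{-5/4}\min\{1,(r_k/d_Q)^{1/4}\}.$$
By (1), the sum over the cells of level $k$ is at most
$$C(v/L)^{7/4}K^{-5/4}(ML/r_k)^{7/4}\le CK^{-3}M^{7/4}.$$
Summing over the $N$ levels completes the proof. ∎

**Proof of Lemma 5.** Let $H$ be the event that two arms of opposite colors cross $A(x;L,d)$, and let $G_k$ be the event that $Q_k$ has a hook. We show that a hook can usually be inserted at one level while preserving $H$ and leaving the other levels unchanged. Fix $k\in J(z)$.

*Step 1: exposing the surroundings.* Expose all sites at distance at most $u$ or at least $40u$ from $q$. In $A(q;u,2u)$, follow every piece of interface with an end on the inner cycle. In $A(q;20u,40u)$, follow every piece with an end on the outer cycle. Let $\mathcal F_k$ be the information obtained. Given $\mathcal F_k$, the unexposed sites are independent and uniform.

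The events $G_j$ with $j\in J(z)\setminus\{k\}$ are $\mathcal F_k$-measurable. For $j<k$, this holds because $Q_j\subset B(q_k,u_k/2)$. For $j>k$, it holds because $B(q_k,40u_k)\subset B(q_j,2u_j)$.

Let $\mathrm{Sep}_k$ be the event that the endpoints of the crossings on $\partial B(q,2u)$ are pairwise at least $\theta u$ apart, and likewise on $\partial B(q,20u)$. The event $H$ implies two arms across each of $A(x;L,u/4)$ and $A(x;50u,d)$. Both annuli are disjoint from those defining $\mathrm{Sep}_k$. By (P1) and (P2),
$$\Pr[H\setminus\mathrm{Sep}_k]\le C\eta(\theta)(L/d)^{1/4}.\tag{2}$$
Define the $\mathcal F_k$-measurable event
$$E_k=\mathrm{Sep}_k\cap\{\Pr[H\mid\mathcal F_k]>0\}.$$

*Step 2: choosing four openings.* Assume $E_k$. Both explored annuli then have interface crossings. By (F1), the followed pieces cut $A(q;u,2u)$ into regions, and the exposed sites of each region form its connected monochromatic rim. Some regions contain an arc of $\partial B(q,2u)$, which we call their *opening*. Each opening has length at least $\theta u$. A path can leave a region only through its opening or by visiting its rim.

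Take a completion of the exposed colors in which $H$ holds, and follow its black arm outward until it first reaches $\partial B(q,2u)$. Every excursion between exposed sites through unexposed ones begins and ends on the same rim, so it can be rerouted along that rim. The last exposed site lies in a region with an opening. Thus some region with an opening has a black rim that is joined to $\partial B(x,L)$ by exposed black sites.

The same holds for white. Following the arms inward from $\partial B(x,d)$ gives a black and a white opening on $\partial B(q,20u)$ in the same way. Choose these four openings as a function of $\mathcal F_k$.

Let an independent uniform coloring $\tilde\omega$ of the whole lattice supply the colors of the unexposed sites. Suppose that, for each color, $\tilde\omega$ has a path of that color from $B(q,u)$ to $\partial B(q,40u)$ that meets $\partial B(q,2u)$ and $\partial B(q,20u)$ only in the chosen openings of that color. Such a path contains a stretch of unexposed sites leading from the chosen inner rim to the chosen outer rim. So $H$ holds in the combined coloring.

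All sites on which $G_k$ depends are unexposed. Hence $G_k$ holds in the combined coloring whenever it holds in $\tilde\omega$.

*Step 3: building a hook.* Apply (P3) to $\tilde\omega$ in $A(o;w/4,u)$. Number the intervals on each cycle counterclockwise, with the odd ones black. Interval $1$ is on the bottom, $2$ is on the right, $3,4,5$ are on the top, and $6$ is on the left. Use the following tubes.

- Inside $B(o,w/4)$, a black tube joins $1$ to $3$ and a white tube joins $4$ to $6$.
- Outside $B(o,u)$, a black tube runs from $3$ counterclockwise around $B(q,3u)$ to $5$. A white tube in $B(q,9u)$ runs from $2$ around the black tube to $6$.
- A white tube runs up from $4$ to $\partial B(q,3u)$. A black branch runs down from the top of the black tube to $\partial B(q,3u)$.
- A black tube runs down from $1$ to $\partial B(q,10u)$. A white branch runs up from the top of the outer white tube to $\partial B(q,10u)$.
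- In each of $A(q;2u,3u)$ and $A(q;10u,20u)$, the two tubes are steered to the middles of the chosen openings. They then continue radially to $B(q,u)$ and to $\partial B(q,40u)$, respectively.

The steering is always possible, since two points on a circle have only one cyclic order. The outer tubes can be given total length $O(u)$, and widths and separations at least a constant times $\theta u$. For large $K$, the event of (P3) therefore has probability at least $a_\theta(w/u)^{35/12}$, where $a_\theta>0$ depends only on $\theta$.

On this event, the paths required in Step 2 exist. The black one passes through arm $3$, the core and arm $1$. The white one passes through arm $4$, the core and arm $6$.

Suppose in addition that $A(o;w,v)$ has fewer than eight interface crossings. We check that there is a hook.

- There are exactly six crossings, which gives (H1). The six long arms lie in different clusters of $A(o;w/4,u)$. Hence all crossings of $A(o;w,v)$ made by arm $j$ lie in a single crossing cluster, which we label $X_j$.
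- The inner tubes attach to the arms within the core. Following the arms outward from those attachments to $\partial B_Q$ gives (H2).
- Arms $3$ and $5$, with the tube between them, contain a simple path that leaves the core, circles $B(q,2u)$ and returns. This is the wall. Arms $2$ and $6$ give the arch in the same way. Arm $4$ and its tube place $X_4$, and hence $I_3$ and $I_4$, in the fjord. Arm $1$ and its tube place $I_6$ and $I_1$ in the unbounded region. Each of $I_2$ and $I_5$ is flanked by a cluster meeting the wall and a cluster meeting the arch, so both lie in the corridor. This gives (H3).

By independence and (P1), the probability of six long arms together with at least eight crossings of $A(o;w,v)$ is at most
$$C(w/v)^{63/12}(v/u)^{35/12}=CD^{-7/3}(w/u)^{35/12}.$$
Choose $D$ so that $CD^{-7/3}\le a_\theta/2$. Since $w/u=1/(DK)$, we obtain
$$\Pr[H\cap G_k\mid\mathcal F_k]\ge g:=c_\theta K^{-35/12}\qquad\text{on }E_k,\tag{3}$$
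where $c_\theta=\frac12a_\theta D^{-35/12}$.

*Step 4: combining the levels.* Let $F$ be the event that $z$ survives, and put
$$O_k=\bigcap_{j\in J(z)\setminus\{k\}}G_j^c .$$
The event $O_k$ is $\mathcal F_k$-measurable, and $F\cap\mathrm{Sep}_k\subset O_k\cap E_k$. By (2) and (3),
$$\Pr[H\cap G_k\cap O_k]\ge g\Pr[O_k\cap E_k]\ge g\bigl(\Pr[F]-C\eta(\theta)(L/d)^{1/4}\bigr).$$
For different $k\in J(z)$, the events on the left are disjoint subsets of $H$. Summing over $k$ and using $\Pr[H]\le C(L/d)^{1/4}$ proves the lemma. ∎

**Proof of Theorem 6.** At most $CMr_N/L$ tiles have $d<10r_N$. Consider any other tile $z$ that is hired and not charged. A step reads one of its sites, so two arms of opposite colors cross $A(x;L,d)$.

Suppose that $Q_k$ had a hook for some $k\in J(z)$. Since $z\subset S_{Q_k}$, Lemma 3 shows that $Q_k$ meets the neck of a retested cell of some level $j>k$. As $r_k\le v_j$, the tile $z$ would then be charged. Hence there is no such hook, and $z$ survives.

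Choose a tile uniformly from a fixed level-$N$ cell. The positions of $Q_{k-1}$ within $Q_k$ are independent for different $k$, and each event $k\in J(z)$ has probability at least $1/1600$. By Chebyshev's inequality, the fraction of tiles with $|J(z)|<N/3200$ is at most $C/N$.

For these exceptional tiles, we bound the survival probability by $C(L/d)^{1/4}$. This weight varies by at most a constant factor over any level-$N$ cell containing a tile with $d\ge10r_N$. For the remaining tiles we use Lemma 5. Together with (1) and Lemma 4, this gives
$$\frac{\mathbb E[\text{tiles hired}]}{M^{7/4}}\le C\left(\eta(\theta)+\frac1N+\frac{K^{35/12}}{c_\theta N}+\frac N{K^3}+\frac{(2000DK)^N}{M^{3/4}}\right),$$
where $C$ is absolute.

We choose the parameters in order. First take $\theta$ with $C\eta(\theta)\le1/8$, which fixes $D$ and $c_\theta$. Next put $N=\lceil K^{71/24}\rceil$. The three middle terms are then $O_\theta(K^{-1/24})$, so a large $K$ makes their total contribution at most $1/8$. Finally, take $M$ large enough that the last term contributes at most $1/8$. None of these choices depends on $L$. ∎

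**Proof of Theorem 7.** Let $L_j=L_0M^j$ and $\varepsilon=\min\{1/12,\ \log2/\log M\}$. Lemma 1 and Theorem 6 give
$$T(L_{j+1})\le M^{7/4-\varepsilon}\,T(L_j).$$
Since $T(L_0)\le L_0^2$, it follows that $T(L_j)=O(L_j^{7/4-\varepsilon})$.

For general $n$, take the nested grids of sides $L_j$. Partition $\Lambda_n$ into the maximal grid squares it contains and at most $2L_0n$ single sites. The squares of side $L_j$ lie in two strips of width $L_{j+1}$, so there are at most $2Mn/L_j$ of them. Finding the pattern of every piece gives
$$T(n)\le 2L_0n+\sum_{j:\,L_j\le n}\frac{2Mn}{L_j}\,T(L_j)=O(n^{7/4-\varepsilon}).$$

The policy is correct for every outcome of its coins. Fixing the coins at an outcome of least expected cost gives a deterministic decision tree. ∎

### A.2 Proofs from Section 4

**Proof of Theorem 8.** We first define a policy $\mathcal A$ for the winner. Regard all sites outside $\Lambda_n$ as white. Choose a column uniformly at random and read it. Then follow, all the way around, every interface flanked by a site of that column.

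This traces the outer boundary of every black cluster meeting the column, because the edge above the cluster's highest site in the column lies on that boundary. The outer boundary shows whether the cluster touches both the left and right sides. Every black crossing meets the column, so $\mathcal A$ is correct.

Fix a site $x$ and an integer $1\le a\le n$. Put $d=\max\{a,\operatorname{dist}(x,\partial\Lambda_n)\}$, and let $t$ be the distance from $x$ to the column. Suppose that $t>4a$ and that $\mathcal A$ reads a site of $B(x,a)$. Then two arms of opposite colors cross $A(x;2a,\min(d,t)/2)$. If $t>8d$, a black arm also crosses $A(x;2d,t/2)$ within the board, and hence within a half-plane whose edge is at distance at most $d$ from $x$.

By (P1) and independence, the conditional probability of reading a site of $B(x,a)$ is at most
$$C(a/t)^{1/4}(d/t)^{1/12}.$$
This bound is trivial for $1\le t\le4a$, and $t=0$ has probability $1/n$. Averaging over the column gives
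$$\Pr[\mathcal A\text{ reads a site of }B(x,a)]\le C(a/n)^{1/4}(d/n)^{1/12}.\tag{4}$$

Now let $\ell=\lfloor\sqrt n\rfloor$, and shift the grid of side $\ell$ uniformly at random, independently of the column. The grid squares contained in $\Lambda_n$ are the large tiles, and each remaining site is a tile by itself. For each shift, apply Lemma 1 to $\mathcal A$, using translates of one optimal policy on the large tiles. Let $p(y)$ be the probability that this optimal policy reads position $y$, so that $\sum_y p(y)=T(\ell)$.

If $x$ has position $y$ in a large tile, then (4) with $a=\ell$ shows that it is read with probability at most $C(\ell/n)^{1/4}p(y)$. The position of $x$ in its grid square is uniform. By Theorem 7, these shifts contribute at most
$$C(\ell/n)^{1/4}\,T(\ell)/\ell^2=O(n^{-1/4-\varepsilon/2}).$$

If $x$ is a tile by itself, it lies within distance $\ell$ of the boundary. Then (4) with $a=1$ bounds its probability of being read by
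$$Cn^{-1/4}(\ell/n)^{1/12}=O(n^{-1/4-1/24}).$$
Since $\varepsilon\le1/12$, the theorem holds with $\varepsilon'=\varepsilon/2$. ∎
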